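\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\usw}{\mathrm{usw}}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\Prio}{\textsc{Priority}}

\title{Near Envy-Freeness in Online Class Matching\\ with Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

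\begin{document}
\maketitle

\begin{abstract}
In online class matching, arriving items are matched irrevocably to agents who are divided into classes. When an adversary orders the items, no non-wasteful algorithm comes close to class envy-freeness (CEF).

We show that this barrier disappears for any fixed number of classes if the items arrive in uniformly random order and their number is known. We give a non-wasteful algorithm that, on every graph, is $(1-\eps)$-CEF up to an additive constant with probability $1-\eps$. Its expected welfare is at least $1-1/e-\eps$ times the optimum. The additive constant depends only on $\eps$ and the number of classes, but it is very large, and the algorithm does not run in polynomial time. We prove that neither the additive term nor knowledge of the number of items can be dropped. For i.i.d.\ items from a known distribution, we obtain exact CEF in expectation.

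The main tool extends ``estimating the unseen'' from support sizes to matchings. On any graph with $n$ items and a fixed number of classes, an arbitrarily small constant fraction of the items, sampled at random, suffices to predict within $o(n)$ what each class receives from a randomized greedy algorithm in random order.
\end{abstract}

\section{Introduction}

A platform that hands out donations or ride requests often answers to several communities at once. Hosseini, Huang, Igarashi and Shah~\cite{HHIS} modeled this as \emph{online class matching}. Agents are partitioned into classes, and each arriving item must be matched at once to an agent who likes it. A matching is class envy-free (CEF) if no class could serve more of its members by taking the items of another class and distributing them optimally. Since discarding every item is envy-free, one also asks that the matching be non-wasteful, that is, maximal.

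Offline, these goals are compatible: some maximum matching is envy-free up to one item~\cite{BCIZ,BEF}. Online they conflict. Hajiaghayi, Chashm Jahan, Sharifi, Shin and Springer~\cite{HJSSS} showed that the algorithm \textsc{Random}, which picks a random eligible class and then a random eligible agent in it, is $\frac12$-CEF. They also gave two impossibility results for non-wasteful algorithms. The CEF ratio cannot exceed $\frac{e^2-1}{e^2+1}\approx0.76$, and an $\alpha$-CEF algorithm cannot guarantee more than $\frac1{1+\alpha}$ of the optimal utilitarian social welfare (USW).

Both constructions work at arbitrarily large scale, so neither is a rounding effect. Both rely on early items that are unlike the later ones. This leaves open whether the conflict comes from deciding online or from the adversary's control of the order.

\begin{problem}\label{q}
If the graph is arbitrary and unknown, but its items arrive in random order, can a non-wasteful online algorithm be nearly class envy-free?
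\end{problem}

\subsection{Our Results}

We answer Question~\ref{q} affirmatively for every fixed number $k$ of classes.

\begin{theorem}[Random order; informal]\label{thm:main}
Suppose that the number of items is known and their order is uniformly random. For every $\eps>0$ there is a non-wasteful, $(1-1/e-\eps)$-USW algorithm whose matching is, with probability $1-\eps$, both $(1-\eps)$-CEF and $\frac{1-\eps}2$-class proportional (CPROP), up to an additive constant $C(k,\eps)$.
\end{theorem}

The fairness guarantee applies to the realized matching. Its error is relative to the value of each class, so it also protects classes that are much smaller than the others. The result is information-theoretic: the algorithm performs an exponential search, and our bound on $C(k,\eps)$ is of tower type.

The algorithm is \textsc{Random} with a biased choice of class. A class cannot envy a class that receives fewer items, nor a class over which it always has priority. It is therefore enough to favor the classes that will be poorer \emph{at the end}. If the input distribution is known, a fixed point supplies such priorities.

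\begin{theorem}[Known distribution; informal]\label{thm:known}
For a known number of i.i.d.\ items from a known distribution, some non-wasteful algorithm is exactly CEF, $\frac12$-CPROP and $(1-1/e)$-USW, all in expectation.
\end{theorem}

For an unknown graph, we must predict the final class values from the first few arrivals. Scaling up the sample does not work. If each item is liked by a single agent, the value of a class is the number of distinct agents that will ever appear, and predicting it is the classical unseen-species problem. In general, agents also compete for items, degrees are unbounded, and one match can affect distant parts of the graph. Our main technical result is that prediction is still possible.

\begin{theorem}[Forecasting; informal]\label{thm:forecast}
Fix $k$ and $\delta>0$. On any graph with $n$ items, a random $\delta$-fraction of the items suffices to estimate within $o(n)$ the expected value of each class under \textsc{Random} in random order, with any given lottery over class priorities.
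\end{theorem}

Two of the qualifications in Theorem~\ref{thm:main} are necessary. In particular, random order alone does not make \textsc{Random} nearly envy-free.

\begin{theorem}[Upper bounds; informal]\label{thm:upper}
Even for two classes in random order, the CEF ratio of a non-wasteful algorithm is bounded away from $1$ if no additive term is allowed, or if the number of items is unknown.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{ll|ccc}
\textbf{Arrivals}&&CEF&CPROP&USW\\\hline
Adversarial&\cite{HJSSS}&$1/2$&$1/2$&$1/2$\\
Adversarial&\cite{BS}, $\gamma\in[0,1]$&$\gamma/2$&--&$1-\frac{e^{\gamma-1}}{1+\gamma}$\\\hline
Random order&Theorem~\ref{thm:main}&$1-\eps$&$(1-\eps)/2$&$1-1/e-\eps$\\
Known i.i.d.&Theorem~\ref{thm:known}&$1$&$1/2$&$1-1/e$
\end{tabular}
\caption{Simultaneous guarantees of non-wasteful algorithms for indivisible items. The last two rows assume that the number of items is known. The fairness guarantees in the third row hold up to an additive $C(k,\eps)$.}
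\end{table}

\subsection{Related Work}

\paragraph{Online Matching.}
The optimal ratio in adversarial order is $1-1/e$~\cite{KVV}. In random order, serial dictatorship attains $1-1/e$~\cite{KMRZ} and \textsc{Ranking} attains at least $0.696$~\cite{MY}. For known i.i.d.\ arrivals the optimal ratio is about $0.82$~\cite{DFM}. Our welfare guarantee is thus below what these models allow without fairness. Learning parameters from an initial sample is a standard method when individual bids are small~\cite{DH}. In our setting each agent takes one item, and most agents may be absent from the sample.

\paragraph{Fair Online Matching.}
For adversarial order, Hosseini et al.~\cite{HHIS} obtained $(1-1/e)$-CEF with divisible items, and $\frac12$-CEF up to one item with indivisible items. The work closest to ours is~\cite{HJSSS}, whose algorithm we build on. Borst and Springer~\cite{BS} combined constant CEF with welfare above $\frac12$. They also sharpened the price of fairness bound to $(1+\alpha-e^{\alpha-1})/(1+\alpha)$. Yokoyama and Igarashi~\cite{YI} proved that CEF matchings exist asymptotically when utilities are random. We make no assumption on the graph.

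\paragraph{Estimation from Samples.}
The study of unseen species goes back at least to Good and Toulmin~\cite{GT}. Extrapolation by an unbounded factor was achieved in~\cite{VV,OSW,WY}, and our use of Chebyshev polynomials follows Wu and Yang~\cite{WY}. Kapralov et al.~\cite{KMNT} estimate matching size within a constant factor from edge samples. Our proof also borrows the truncated Gale--Shapley algorithm~\cite{FKPS}, the short descriptions of the container method~\cite{KW}, the separation of scales used in strong regularity~\cite{AFKS}, and degree-capped kernels~\cite{BHI}.

\section{Model}\label{sec:model}

An instance is a bipartite graph between agents $N$ and items $M$, with $m=|M|$. An agent \emph{likes} the items adjacent to it. The agents form $k$ known classes $N_1,\dots,N_k$, and $N_i(o)$ is the set of agents of class $i$ who like item $o$.

For a matching $X$, let $Y_i(X)$ be the set of items given to class $i$, and let $V_i(X)=|Y_i(X)|$. For $y\in[0,1]^M$, the \emph{optimistic valuation} $V_i^*(y)$ is the size of a maximum fractional matching into $N_i$ that uses at most $y_o$ of each item $o$. We identify sets with their indicator vectors. Write $\nu_i=V_i^*(M)$ and $\nu_T=\sum_{i\in T}\nu_i$.

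\subsection{Definitions of Fairness}

\begin{definition}
A matching $X$ is \textbf{$\alpha$-CEF} if $V_i(X)\ge\alpha V_i^*(Y_j(X))$ for all $i,j$. It is \textbf{$\alpha$-CPROP} if $V_i(X)\ge\alpha\,\prop_i$ for all $i$, where $\prop_i=\max_{X'}\min_jV_i^*(Y_j(X'))$ and $X'$ ranges over divisible matchings. A guarantee holds \textbf{up to $C$} if it holds after adding $C$ to the left side. It holds \textbf{in expectation} if it holds between the expectations of the two sides.
\end{definition}

Let $W_i(X)$ be the set of items liked by some agent of class $i$ who is unmatched in $X$. The following covering bound is implicit in~\cite{HHIS}.

\begin{proposition}\label{prop:cover}
For all $X$, $i$ and $y$, we have $V_i^*(y)\le V_i(X)+\sum_{o\in W_i(X)}y_o$. Hence $\prop_i\le V_i(X)+|W_i(X)|/k$.
\end{proposition}

\subsection{Definitions of Efficiency}

\begin{definition}
An algorithm is \textbf{non-wasteful} if it always outputs a maximal matching. It is \textbf{$\alpha$-USW} if $\E[\usw(X)]\ge\alpha\,\E[\OPT]$, where $\usw(X)=\sum_iV_i(X)$ and $\OPT$ is the size of a maximum matching.
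\end{definition}

\subsection{Online Model}

The graph is fixed in advance, and its items arrive in uniformly random order. Each item reveals its neighbors and is irrevocably matched or discarded. An algorithm that knows $m$ can draw $m$ uniform numbers in $[0,1]$ and assign them to the arrivals in increasing order. We may therefore assume that the items have independent uniform \emph{times} $t_o$. A \emph{$\delta$-sample} contains each item independently with probability $\delta$.

In a \emph{list instance}, each item has a time and an ordered list of agents. In time order, each item takes the first available (that is, unmatched) agent on its list, if there is one. This is serial dictatorship. An item \emph{skips} the agents listed before the one it takes, or its whole list if it takes none. We need two known facts~\cite{KVV,KMRZ}, whose short proofs are included in Appendix~\ref{app:2}.

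\begin{proposition}\label{prop:stable}
If an item is added to a list instance, then at every time the set of matched agents loses no agent and gains at most one. For any set $S$ of agents, each of the following operations changes the number of matched agents in $S$ by at most one: adding or deleting an item, changing the time and list of an item, and deleting an agent from all lists.
\end{proposition}

\begin{proposition}\label{prop:welfare}
If each item lists all its neighbors in a fixed order and the times are independent and uniform, then the expected size of the matching is at least $(1-1/e)\OPT$.
\end{proposition}

\section{Randomized Algorithms}\label{sec:alg}

A \emph{lottery} $p$ is a distribution over the $k!$ orders of the classes. For each item, the algorithm $\Prio(p)$ draws a fresh order from $p$ and finds the first class with an available agent who likes the item. It gives the item to a uniformly random such agent of that class. The algorithm is non-wasteful, and for uniform $p$ it is \textsc{Random}. Equivalently, each item $o$ independently draws a list by concatenating uniformly random orderings of the sets $N_i(o)$ in an order drawn from $p$.

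A set $T$ of classes is a \emph{prefix} of $p$ if it is an initial segment of every order in the support of $p$. The classes outside a prefix have no effect on those inside it. Prefixes are nested, and we write $T_i(p)$ for the smallest one that contains $i$.

\subsection{Known distribution}

\begin{lemma}\label{lem:fixed}
For every continuous map $u$ from lotteries to $\mathbb R^k$, there is a lottery $p$ such that $u_j(p)\le u_i(p)$ for all $i$ and all $j\in T_i(p)$.
\end{lemma}
\begin{proof}
Map $p$ to the set of lotteries supported on orders along which $u(p)$ is nondecreasing. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $p$. For each $i$, the set $\{j:u_j(p)\le u_i(p)\}$ is then a prefix of $p$ that contains $i$.
\end{proof}

\begin{restate}{\ref{thm:known}}[Formal]
Fix the classes, $m$, and any distribution over instances presented in random order, such as $m$ i.i.d.\ items. For some lottery $p$, $\Prio(p)$ is $1$-CEF, $\frac12$-CPROP and $(1-1/e)$-USW in expectation over the input and the algorithm.
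\end{restate}
\begin{proof}
The value $u_i(p)=\E[V_i(X)]$ is a polynomial in $p$. Take $p$ from Lemma~\ref{lem:fixed}. For $j\in T_i(p)$ we have $\E[V_i^*(Y_j(X))]\le u_j(p)\le u_i(p)$.

Every item of $W_i(X)$ goes to a class in $T_i(p)$. Proposition~\ref{prop:cover} therefore gives $V_i^*(Y_j(X))\le V_i(X)$ for $j\notin T_i(p)$. Also $\E|W_i(X)|\le k\,u_i(p)$, so $\E[\prop_i]\le2u_i(p)$. The welfare bound follows from Proposition~\ref{prop:welfare}.
\end{proof}

\subsection{Unknown graph}

Algorithm~\ref{alg} runs \textsc{Random} briefly and then looks for an approximate fixed point of the forecast values. Its parameters $L,\zeta,C_0$ and the finite set $\mathcal P$ of lotteries depend only on $k$ and $\eps$. They are set in Appendix~\ref{app:3}.

\begin{algorithm}[ht]
\caption{\textsc{Forecast-and-Prioritize}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\gamma$ uniformly from $\{\eps2^{-2},\dots,\eps2^{-L-1}\}$. Run \textsc{Random} until time $2\gamma$.
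\STATE For $T\subseteq[k]$, let $G_T$ consist of the agents of the classes in $T$ who are unmatched at time $\gamma$, and their neighbors that arrive after $\gamma$. The arrivals in $(\gamma,2\gamma]$ give a $\frac{\gamma}{1-\gamma}$-sample of $G_T$.
\FOR{each $p\in\mathcal P$ and each nonempty prefix $T$ of $p$}
\STATE Use Theorem~\ref{thm:forecast} to forecast $\Prio(p)$ on $G_T$. Add the class values at time $\gamma$ to obtain $\hat u_j(p,T)$ for $j\in T$.
\ENDFOR
\STATE Choose $p\in\mathcal P$ such that, for all $i$ and $j\in T_i(p)$,
\begin{equation}\label{eq:test}
\hat u_i(p,T_i(p))\ge(1-4\zeta)\,\hat u_j(p,T_i(p))-2C_0 .
\end{equation}
If there is none, choose any $p\in\mathcal P$.
\STATE Run $\Prio(p)$ on the remaining items.
\end{algorithmic}
\end{algorithm}

\begin{restate}{\ref{thm:main}}[Formal]
For every $k$ and $\eps\in(0,1)$ there are a constant $C$ and a non-wasteful online algorithm that knows $m$ and has the following guarantees on every $k$-class instance in random order. With probability at least $1-\eps$, simultaneously for all $i,j$,
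\[
V_i(X)\ge(1-\eps)\,V_i^*(Y_j(X))-C
\qquad\text{and}\qquad
V_i(X)\ge\tfrac{1-\eps}2\,\prop_i-C .
\]
Both inequalities also hold in expectation, and $\E[\usw(X)]\ge(1-1/e-\eps)\OPT$.
\end{restate}
\begin{proof}[Proof Sketch]
The initial phase may match many agents, since $m$ can be far larger than $\OPT$. However, the random choice of $\gamma$ ensures that few early items are liked by agents who are still unmatched. For fairness, these are the only early items that need separate treatment. The initial phase also leaves only $O_{k,\eps}(\nu_T)$ items in $G_T$, so the forecast error for a prefix $T$ is a small fraction of $\nu_T$. Finally, \eqref{eq:test} makes class $i$ nearly the richest class in $T=T_i(p)$, and so its value is comparable to $\nu_T$. The full proof is in Appendix~\ref{app:3}.
\end{proof}

\section{Forecasting Class Values}\label{sec:forecast}

\begin{restate}{\ref{thm:forecast}}[Formal]
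For every $k$ and $\xi,\delta\in(0,1)$ there are a constant $C_0$ and a randomized estimator with the following property. Take any instance with $n$ items and at most $k$ classes, and any lottery $p$. Let $v_i$ be the expected value of class $i$ under $\Prio(p)$ in random order. Given only the classes, $p$, and the neighborhoods of a $\delta$-sample of the items, the estimator outputs numbers $\hat v_i$ such that, with probability at least $1-\xi$, we have $|\hat v_i-v_i|\le\xi n+C_0$ for all $i$.
\end{restate}

The first ingredient handles short lists, with an exponentially small failure probability.

\begin{lemma}\label{lem:short}
For every $K$ and $\eta,\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Take a list instance with at most $n$ items and lists of length at most $K$, and a set $S$ of agents. Suppose we are given $n$ and a $\delta$-sample of the items, with their times, their lists, and which listed agents lie in $S$. Then we can estimate the number of matched agents in $S$ within $\eta n$, with failure probability at most $e^{-cn}$.
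\end{lemma}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:forecast}]
We cannot simply truncate the lists, because an item may skip many matched agents. We therefore guess \emph{deadlines} by which agents are matched, and remove each agent from the lists after its deadline. A guess consists of statements of the form ``the class-$i$ neighbors of this sampled item are matched by time $t$.'' Lemma~\ref{lem:short} lets us evaluate a guess and also test whether it is nearly right.

The difficulty is circular. The union bound allows only about $e^{cn}$ guesses, where $c$ shrinks as the list length $K$ grows. But a smaller family of guesses removes fewer agents and requires a larger $K$. We resolve this by comparing guesses at many widely separated levels of detail. At some level, few agents are removed by the finer guess and missed by the coarser one. These agents can lengthen many searches only by appearing on many lists, and such agents can be detected from a sample without guessing. The full proof is in Appendix~\ref{app:4}.
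\end{proof}

\section{CEF Upper Bounds in Random Order}\label{sec:upper}

\begin{restate}{\ref{thm:upper}}[Formal]
Consider randomized non-wasteful algorithms for two classes in random order.
\begin{enumerate}
\item[(a)] No algorithm is $\alpha$-CEF in expectation for $\alpha>79/80$, even if it knows $m$.
\item[(b)] For every constant $C$, no algorithm that does not know $m$ is $(1-10^{-6})$-CEF up to $C$ in expectation.
\end{enumerate}
\end{restate}
\begin{proof}[Proof Sketch]
In both constructions, one class could serve all its relevant agents with the other's items, whatever the algorithm does. Any risk of leaving such an agent unmatched therefore creates envy. In (a) the risk is unavoidable. In (b) it can be avoided only by favoring one class early, which makes the other envious if the input stops halfway. See Appendix~\ref{app:5}.
\end{proof}

\section{Discussion \& Open Problems}

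For a fixed number of classes and a known number of items, random order removes the multiplicative conflict between class envy-freeness and non-wastefulness. The allocation rule stays simple, and all the difficulty lies in choosing one lottery.

Three questions remain. First, can the forecast be computed in polynomial time? Second, how small can $C(k,\eps)$ be, and must it depend on $k$? Third, can a nearly envy-free algorithm beat $1-1/e$ in welfare, or even match the best random-order algorithm that ignores fairness?

\appendix
\section{Omitted Proofs}

We use McDiarmid's inequality in the following form. If a function $f$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\Pr[|f-\E f|\ge x]\le2e^{-2x^2/(b^2n)}$.

\subsection{Proofs from Section~\ref{sec:model}}\label{app:2}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Every edge at $N_i$ has as an endpoint either one of the $V_i(X)$ matched agents or an item of $W_i(X)$. This gives the first bound. In any divisible matching, one of the $k$ bundles has mass at most $|W_i(X)|/k$ on $W_i(X)$, which gives the second.
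\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $U$ and $U'$ be the available sets without and with the new item. Up to and including its arrival, $U'\subseteq U$ and $|U\setminus U'|\le1$. A later item acts identically in both runs unless it takes the agent of $U\setminus U'$ in the first. In that case $U$ becomes the old $U'$, and $U'$ loses at most one agent. So the invariant persists.

Two instances that differ in one item both arise by adding an item to a common instance, so their counts differ by at most one. Deleting an agent is the same as adding a first item that takes it, and then not counting that agent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:welfare}]
We use the gain-sharing method of~\cite{DJK}. A match at time $t$ pays $e^{t-1}$ to the item and $1-e^{t-1}$ to the agent. Fix an edge $(a,o)$ and the times of the other items. Let $\theta$ be the time at which $a$ is matched without $o$, with $\theta=1$ if this never happens. By Proposition~\ref{prop:stable}, $a$ earns at least $1-e^{\theta-1}$. Item $o$ is matched whenever $t_o<\theta$, so it earns at least $e^{\theta-1}-1/e$ in expectation. Sum over the edges of a maximum matching.
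\end{proof}

\subsection{Proofs from Section~\ref{sec:alg}}\label{app:3}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\zeta=\frac\eps{11},\qquad\beta=\frac\zeta{4k^2},\qquad L=\Big\lceil\frac{16k^2}{\beta\eps}\Big\rceil,\qquad\gamma_0=\eps2^{-L-1},\qquad\kappa=\frac{4k^2}{\eps\gamma_0}.
\]
Choose a finite set $\mathcal P$ such that every lottery is within total variation distance $\beta/\kappa$ of a member of $\mathcal P$ whose support is contained in its own. Run the forecasts with accuracy $\xi=\min\{\beta/\kappa,\ \eps/(2^{k+2}|\mathcal P|)\}$. Let $C_0$ be large, and in particular at least the constant of Theorem~\ref{thm:forecast} for each of the $L$ possible sampling rates. The algorithm is non-wasteful by construction.

\medskip\noindent\textbf{USW.}
Condition on everything up to time $2\gamma$, including the chosen lottery. Let $b$ be the number of matches so far. Let $b'$ be the number of edges of a fixed maximum matching whose item has not yet arrived. The remaining graph has a matching of size at least $b'-b$. By Proposition~\ref{prop:welfare}, the expected final size is at least $b+(1-1/e)(b'-b)\ge(1-1/e)b'$. Since $2\gamma\le\eps/2$, we have $\E b'\ge(1-\eps/2)\OPT$.

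\medskip\noindent\textbf{The initial phase.}
Let $M_i$ be the set of all items, past or future, liked by an agent of class $i$ who is unmatched at time $\gamma$. Let $F_i=\{o\in M_i:t_o\le2\gamma\}$.

\begin{claim}
$\E|F_i|\le4k\nu_i/L$ and $\E|M_i|\le k\nu_i/\gamma_0$.
\end{claim}
\begin{proof}
Imagine that \textsc{Random} runs until time $1$. Let $\theta_o$ be the time at which the last agent of $N_i(o)$ is matched in the run without $o$. Set $\theta_o=1$ if one of them is never matched, and $\theta_o=0$ if $N_i(o)=\emptyset$. The variables $\theta_o$, $t_o$, $\gamma$ and the class order of $o$ are independent.

If $t_o<\theta_o$ and that order begins with $i$, then class $i$ receives $o$. Hence $\sum_o\E\theta_o\le k\nu_i$. By Proposition~\ref{prop:stable}, $o\in M_i$ implies $\theta_o>\gamma\ge\gamma_0$, so Markov's inequality gives the second bound. The possible values of $\gamma$ below $\theta_o$ sum to at most $2\theta_o$. Thus $\Pr[o\in F_i]\le\E[2\gamma\mathbf 1\{\gamma<\theta_o\}]\le4\E\theta_o/L$, which gives the first.
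\end{proof}

By Markov's inequality, with probability at least $1-\eps/2$,
\begin{equation}\label{eq:early}
|F_i|\le\beta\nu_i\quad\text{and}\quad|M_i|\le\kappa\nu_i\qquad\text{for all }i.
\end{equation}
In that case $G_T$ has at most $\kappa\nu_T$ items.

\medskip\noindent\textbf{Accuracy of the forecasts.}
Let $X^p$ be the matching obtained by following the algorithm until time $\gamma$ and $\Prio(p)$ afterwards. To couple these runs, let each item draw a list for every $p\in\mathcal P$. After time $2\gamma$, the actual algorithm uses the lists of the lottery it chose. Let $u_j(p)$ be the expectation of $V_j(X^p)$ given $\gamma$ and the history up to $\gamma$. This is a polynomial in $p$.

Given that history, the remaining times are independent and uniform. If $T$ is a prefix of $p$, then the classes in $T$ evolve in $X^p$ exactly as under $\Prio(p)$ on $G_T$. Let $n$ be the number of items in $G_T$. By Proposition~\ref{prop:stable} and McDiarmid's inequality, for $j\in T$ the value $V_j(X^p)$ deviates from $u_j(p)$ by more than $\xi n+C_0$ with probability at most $2e^{-8\xi C_0}$. Combine this with Theorem~\ref{thm:forecast} and a union bound. For $C_0$ large enough, with probability at least $1-\eps$ we have both \eqref{eq:early} and
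\begin{equation}\label{eq:acc}
|\hat u_j(p,T)-u_j(p)|\le\beta\nu_T+C_0,\qquad|V_j(X^p)-u_j(p)|\le\beta\nu_T+C_0
\end{equation}
for all $p\in\mathcal P$, all prefixes $T$ of $p$, and all $j\in T$. Assume from now on that this event holds.

We next compare these errors with the class values. Take any lottery $p$, a prefix $T$ of $p$, and $j\in T$. Each item of $W_j(X^p)$ either goes to a class in $T$, or lies in $M_j$ and arrives by time $\gamma$. The number of items of the second kind is determined by the history up to $\gamma$, and it is at most $|F_j|\le\nu_j/2$. Apply Proposition~\ref{prop:cover} with $y=M$ and take conditional expectations. This gives $\nu_j/2\le(k+1)\max_{l\in T}u_l(p)$, and hence
\begin{equation}\label{eq:scale}
\beta\nu_T\le\zeta\max_{l\in T}u_l(p).
\end{equation}

\medskip\noindent\textbf{Some lottery passes the test.}
Let $p^*$ be given by Lemma~\ref{lem:fixed}, and let $p'\in\mathcal P$ approximate it. Fix $i$, and put $T=T_i(p^*)$ and $\mu=u_i(p^*)=\max_{l\in T}u_l(p^*)$. The set $T$ is also a prefix of $p'$, so $T_i(p')\subseteq T$.

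Couple the lists drawn from $p^*$ and $p'$ so that each differs with probability at most $\beta/\kappa$. Proposition~\ref{prop:stable} gives $|u_j(p')-u_j(p^*)|\le\beta\nu_T$ for $j\in T$. By \eqref{eq:acc} and \eqref{eq:scale}, for all $j\in T_i(p')$,
\[
\hat u_j(p',T_i(p'))\le(1+2\zeta)\mu+C_0,\qquad\hat u_i(p',T_i(p'))\ge(1-2\zeta)\mu-C_0 .
\]
Thus $p'$ satisfies \eqref{eq:test}.

\medskip\noindent\textbf{CEF and CPROP.}
Now let $p$ be the chosen lottery. Fix $i$, and put $T=T_i(p)$ and $\mu=\max_{l\in T}u_l(p)$. Apply \eqref{eq:test} with the maximizing class as $j$. Together with \eqref{eq:acc} and \eqref{eq:scale}, it gives $u_i(p)\ge(1-6\zeta)\mu-4C_0$.

On $G_T$, the matchings $X$ and $X^p$ come from list instances that differ only in the items arriving in $(\gamma,2\gamma]$. (For $X$, let such an item list only the agent of $G_T$ that it received, if any.) There are at most $\sum_{j\in T}|F_j|\le\zeta\mu$ of these items. Proposition~\ref{prop:stable} and \eqref{eq:acc} give
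\[
V_i(X)\ge(1-8\zeta)\mu-5C_0,\qquad V_j(X)\le(1+2\zeta)\mu+C_0\quad(j\in T).
\]
Put $\bar\mu=(1+3\zeta)\mu+C_0$ and $C=6C_0$. Then $V_i(X)+C\ge(1-\eps)\bar\mu$.

For $j\in T$ we have $V_i^*(Y_j(X))\le V_j(X)\le\bar\mu$. Every item of $W_i(X)\setminus F_i$ goes to a class in $T$. So for $j\notin T$, Proposition~\ref{prop:cover} gives $V_i^*(Y_j(X))\le V_i(X)+|F_i|\le\bar\mu$. Moreover $|W_i(X)|\le k\bar\mu$, and hence $\prop_i\le2\bar\mu$. This proves both inequalities with probability at least $1-\eps$.

On the same event $\nu_i\le(k+1)\bar\mu$, so $\E V_i(X)+C\ge(1-\eps)^2\nu_i/(k+1)$. The complementary event contributes at most $\eps\nu_i$ to the expectation of $V_i^*(Y_j(X))$ or of $\prop_i$. Running the algorithm with a sufficiently small multiple of $\eps/k$ in place of $\eps$ therefore gives the guarantees in expectation as well.
\end{proof}

\subsection{Proofs from Section~\ref{sec:forecast}}\label{app:4}

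A $\delta$-sample can be split into $j$ independent $\delta'$-samples, where $(1-\delta')^j=1-\delta$. To do so, each sampled item draws its $j$ membership indicators conditioned on at least one being positive. After splitting, we write $\delta$ for $\delta'$.

\subsubsection{Arbitrary graphs}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Split the sample into four. From the size $b$ of one of them, compute $\bar n=\max\{n_0,\lceil2b/\delta\rceil\}$ for a large constant $n_0$. With probability at least $1-\xi/2$ we have $n\le\bar n\le3n+3n_0/\delta$. This is immediate if $n\le n_0$, and follows from Chebyshev's inequality otherwise.

So from now on, $n$ denotes a known and sufficiently large upper bound on the number of items. Fix a small $\eta$ with $R=1/\eta$ an integer. It suffices to obtain error $O(k\sqrt\eta)\,n$ with probability $1-\sqrt\eta-o(1)$. The constants in $O(\cdot)$ are absolute in this proof and in Lemma~\ref{lem:exists}.

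Independently of the samples, give each item a uniform time and a list drawn as in $\Prio(p)$. The estimator makes these draws for the items it sees. Call the resulting list instance $I$. For a list instance $J$, let $V_i(J)$ be the number of matched agents of $N_i$. By McDiarmid's inequality, $|V_i(I)-v_i|\le\eta n$ with probability $1-o(1)$, so we aim to estimate $V_i(I)$. Let $U_t$ be the set of agents not taken in $I$ strictly before time $t$.

\medskip\noindent\textbf{Deadlines.}
Give each item an independent uniform \emph{mark} $y_o\in[0,1]$. We may regard the first of the three remaining samples as the set of items with $y_o\le\delta$. Let $\bar s=\lceil1/(\eta^3\delta)\rceil$ and $d_1=\lceil k/(\eta\delta)^2\rceil$. We choose integers $d_1<d_2<\dots<d_{\bar s+1}$ below. At \emph{level} $s\in[\bar s]$, write
\[
d=d_s,\qquad D=d_{s+1},\qquad K=2d^3 .
\]
The \emph{grid times} are $0,1/R,\dots,(R-1)/R$.

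A \emph{schedule} of level $s$ is a set of triples $(o,i,t)$ in which $y_o\le D^{-1/2}$, $i$ is a class, and $t$ is either $t_o$ or a grid time. The \emph{deadline} $\tau_a$ of agent $a$ is the least $t$ over its triples with $a\in N_i(o)$, or $\infty$ if there is no such triple. Agent $a$ is \emph{open} for item $o$ if $t_o\le\tau_a$.

\medskip\noindent\textbf{Hubs.}
Given a schedule, start a counter at zero for every agent and process the second sample in time order. Each item increments the counters of the first $K$ agents on its list that are open for it and have counter below $K/\eta$ (or of all such agents, if there are fewer). The agents whose counters reach $K/\eta$ form the set $H$ of \emph{hubs}. There are at most $Kn$ increments, so $|H|\le\eta n$.

\medskip\noindent\textbf{The pruned instance.}
The schedule defines a list instance $J$ as follows.
\begin{itemize}
\item Each item keeps the first $K$ open non-hub agents on its list. If it has more than $K$ such agents, append a new private \emph{overflow} agent.
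\item For each non-hub agent $a$ with $\tau_a<\infty$, add a \emph{checker} item that arrives immediately after time $\tau_a$. It lists $a$ and then a new private \emph{spare} agent.
\end{itemize}
The \emph{defect} of $J$ counts the items that exhaust a truncated list and the checkers that find their agent available:
\[
\dfc(J)=\#\{\text{matched overflow agents}\}+\#\{\text{checkers}\}-\#\{\text{matched spare agents}\}.
\]
Call a finite deadline $\tau_a$ \emph{premature} if $a\in U_{\tau_a}$. Call an item \emph{clogged} if in $I$ it skips at least $K$ open non-hub agents. Let $w$ be the number of premature deadlines plus the number of clogged items. We use two lemmas, proved below.

\begin{lemma}\label{lem:prune}
For every schedule, $|V_i(I)-V_i(J)|\le|H|+\dfc(J)$ for all $i$, and $\dfc(J)\le2|H|+4w$.
\end{lemma}

\begin{lemma}\label{lem:exists}
For any choice of $d_2<\dots<d_{\bar s+1}$ above $d_1$, the minimum of $w$ over all levels and schedules has expectation $O(k\eta)\,n$.
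\end{lemma}

\noindent\textbf{The estimator.}
Enumerate all levels and all schedules with at most $2n$ finite deadlines. Each resulting $J$ has at most $3n$ items and lists of length at most $K+1$. The estimator knows the checkers and samples them itself. Together with the third sample, this gives a $\delta$-sample of $J$.

Apply Lemma~\ref{lem:short} to the $k$ classes, the overflow agents and the spare agents. This estimates all $V_i(J)$ and $\dfc(J)$ within $\eta n$, with failure probability at most $(k+2)e^{-c_sn}$. The constant $c_s>0$ depends on $d_s$, $\eta$ and $\delta$, but \emph{not on $d_{s+1}$}. Output the estimated class values of the schedule with the smallest estimated defect.

Choose the numbers $d_{s+1}$ successively, each so large that $2^{2k(R+1)/\sqrt{d_{s+1}}}\le e^{c_s/2}$. With probability $1-o(1)$, for every $s$ at most $2n/\sqrt{d_{s+1}}$ items have mark at most $d_{s+1}^{-1/2}$. There are then at most $e^{c_sn/2}$ schedules of level $s$. The instances $J$ do not depend on the third sample, so by a union bound all estimates are accurate with probability $1-o(1)$.

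By Lemma~\ref{lem:exists} and Markov's inequality, with probability at least $1-\sqrt\eta$ some schedule has $w=O(k\sqrt\eta)\,n\le n$. An agent with a finite deadline is matched in $I$ unless that deadline is premature, so this schedule is among those enumerated. By Lemma~\ref{lem:prune}, it has defect $O(k\sqrt\eta)\,n$, and hence so does the selected schedule. By the same lemma, the output is within $O(k\sqrt\eta)\,n$ of $V_i(I)$ for every $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Modify $I$ in three ways: delete the hubs, delete the items that take an overflow agent in $J$, and add the checkers that take their first agent in $J$. This uses $|H|+\dfc(J)$ operations.

By induction over time, the modified instance matches the same original agents as $J$. Indeed, a non-hub agent whose deadline has passed is matched in $J$, because its checker has arrived. An item that does not overflow in $J$ therefore takes the first available non-hub agent of its full list, or nothing if there is none. Proposition~\ref{prop:stable} gives the first bound.

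For the second bound, consider the items that are clogged, or that take in $I$ a hub or an agent that is not open. In the last case the agent's deadline is premature, so there are at most $w+|H|$ such items. In $J$, let each of them list only the agent it takes in $I$, if any. Also let each checker with a premature deadline list only its spare agent.

Every other item either has its agent from $I$ on its pruned list, or takes nothing in $I$ and has no overflow agent. By induction over time, all original items now act as in $I$ and all checkers take their spare agents. The defect is thus zero. We changed at most $2w+|H|$ lists, and by Proposition~\ref{prop:stable} each change moves the defect by at most two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
We construct a schedule for each level from $I$ and the marks, and bound $\E w$ for a uniformly random level $s$. Write $\deg_i(o,t)=|N_i(o)\cap U_t|$.

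\medskip\noindent\textbf{Triples at grid times.}
For a grid time $t$ and $s\le\bar s+1$, define
\[
Z_s(t)=\bigcup\big\{N_i(o):\ y_o\le d_s^{-2},\ \deg_i(o,t)\le y_o^{-1/2}\big\}.
\]
These sets shrink as $s$ grows. Moreover,
\[
\E|Z_1(t)\cap U_t|\le kn\int_0^{d_1^{-2}}y^{-1/2}\,dy=\frac{2kn}{d_1}\le2\eta^2n .
\]
At most $n$ agents are ever matched, so $\E|Z_1(t)|\le2n$.

The schedule of level $s$ contains the triples $(o,i,t)$ that define $Z_{s+1}(t)$, for every grid time $t$. In expectation they cause at most $2\eta n$ premature deadlines. Let
\[
B_s=\bigcup_t\big(Z_s(t)\setminus Z_{s+1}(t)\big).
\]
For fixed $t$, these differences are disjoint across levels. For a random level we therefore have
\begin{equation}\label{eq:B}
\E|B_s|\le2Rn/\bar s\le2\eta^2\delta n .
\end{equation}

\medskip\noindent\textbf{Triples at arrival times.}
Process all items in time order. Let $Q_i(o)$ be the set of agents in $N_i(o)\setminus U_{t_o}$ that are not covered by an earlier triple of this second kind. Call the pair $(o,i)$ \emph{crowded} if $\deg_i(o,t_o)\ge D$ and $|Q_i(o)|\ge d\cdot\deg_i(o,t_o)$. If it is crowded and $y_o\le D^{-1/2}$, add $(o,i,t_o)$ to the schedule.

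The sets $Q_i(o)$ of the added triples are disjoint sets of matched agents, so their sizes sum to at most $n$. Thus at most $n/D$ triples are added, and they cause at most $n/d\le\eta n$ premature deadlines. Whether $(o,i)$ is crowded does not depend on $y_o$. The expected number of crowded pairs is therefore at most $\sqrt D\cdot n/D\le\eta n$.

This completes the schedule. It remains to bound the number of clogged items.

\medskip\noindent\textbf{Few pairs have intermediate degree.}
Let $t_o^-$ be the last grid time before $t_o$. Call $(o,i)$ \emph{low} if $\deg_i(o,t_o^-)\le d$, and \emph{high} if $\deg_i(o,t_o)\ge D$.

Fix the times and lists of the other items. Let $f(t)$ be the value of $\deg_i(o,t)$ in the run without $o$. This function is nonincreasing and agrees with the true one for $t\le t_o$. If the pair is neither low nor high, then
\[
d_s<f(t_o)<d_{s+1}\qquad\text{or}\qquad f(t_o^-)>d_s\ge f(t_o).
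\]
The first alternative holds for at most one level. For each level, the second confines $t_o$ to a single grid cell. So the expected number of such pairs is at most $kn(1/\bar s+1/R)\le2k\eta n$.

\medskip\noindent\textbf{Most items skip few open agents outside $B_s$.}
Suppose that $(o,i)$ is high and not crowded. An open agent of $N_i(o)$ that $o$ skips lies in $Q_i(o)$ and precedes all available agents in $o$'s ordering of $N_i(o)$. This ordering is uniform and independent of $U_{t_o}$ and $Q_i(o)$. The expected number of such agents is therefore at most $|Q_i(o)|/(\deg_i(o,t_o)+1)\le d$.

Suppose instead that $(o,i)$ is low, and put $t=t_o^-$. An open agent outside $B_s$ lies outside $Z_s(t)$. At most $d$ agents of $N_i(o)$ lie in $U_t$. To count the others, fix $I$, a grid time $t$, and an agent $a\in N_i\setminus U_t$. Let $x$ be the number of neighbors $o$ of $a$ with $\deg_i(o,t)\le d$. If any of them has mark at most $d^{-2}$, then $a\in Z_s(t)$. So in expectation $a$ is counted at most $x(1-d^{-2})^x\le d^2$ times. There are at most $Rn$ choices of $(t,a)$.

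Hence the expected total number of skips of open agents outside $B_s$, over low pairs and uncrowded high pairs, is at most $knd+Rnd^2$. Call an item \emph{regular} if it skips at most $K/2=d^3$ open agents outside $B_s$. The expected number of items that are not regular is at most
\[
2k\eta n+\eta n+\frac{knd+Rnd^2}{d^3}=O(k\eta)\,n .
\]

\medskip\noindent\textbf{Few regular items are clogged.}
Fix $I$, the marks and the level, so that only the second sample is random. Call an item $o$ \emph{blocked} if it skips at least $K$ open agents whose counters are below $K/\eta$ just before $t_o$. Every clogged item is blocked. Whether $o$ is blocked is independent of whether $o$ is sampled.

A sampled item that is blocked and regular increments at least $K/2$ counters in $B_s$. These counters admit at most $|B_s|K/\eta$ increments in total, so there are at most $2|B_s|/\eta$ such items. The expected number of blocked regular items, sampled or not, is thus at most $2|B_s|/(\eta\delta)$. By \eqref{eq:B}, this is at most $4\eta n$ on average. Summing the bounds gives $\E w=O(k\eta)\,n$.
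\end{proof}

\subsubsection{Short lists}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Split the sample into two. We may assume $\eta\le\delta$, and it suffices to obtain error $6\eta n$. Constants in this proof may depend on $K$, $\eta$ and $\delta$. Put $q=\eta/K$ and $r=\lceil K/\eta\rceil$.

\medskip\noindent\textbf{Step 1: making most neighborhoods small.}
Thin the first sample to rate $q$, and delete every agent listed by one of its items. With probability $1-e^{-\Omega(n)}$, this deletes at most $2\eta n$ agents. By Proposition~\ref{prop:stable}, the answer then changes by at most $2\eta n$.

Call two items \emph{adjacent} if their lists share a surviving agent. Let $\mathcal B(o)$ be the set of items within distance $r$ of $o$. For a large constant $b$, put $h=(Kb+1)^r$ and $\lambda=\eta/h$. We claim that, with probability $1-e^{-\Omega(n)}$, all but $\eta n$ items have $|\mathcal B(o)|\le h$.

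Call an agent \emph{heavy} if it is on more than $b$ lists. Call an item \emph{exposed} if it lists a surviving heavy agent. If $|\mathcal B(o)|>h$, then $\mathcal B(o)$ contains an exposed item. A shortest path from $o$ to an exposed item uses no heavy agent, so each exposed item accounts for at most $h$ such items $o$. It thus suffices to show that fewer than $\lambda n$ items are exposed.

Any $j$ heavy agents are listed by at least $jb/K$ items. If $\lambda n$ or more items are exposed, then some family of at most $\lceil\lambda Kn/b\rceil$ surviving heavy agents is listed by at least $\lambda n$ items. There are at most $Kn/b$ heavy agents, so there are at most $O(n)\,(e/\lambda)^{\lambda Kn/b}$ families of this size. A family listed by at least $\lambda n$ items survives with probability at most $e^{-q\lambda n}$. Since $\ln(e/\lambda)=O(\log b)$, we can choose $b$ with $(K/b)\ln(e/\lambda)\le q/2$. This proves the claim. We now condition on the first sample and work in the remaining instance.

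\medskip\noindent\textbf{Step 2: making the outcome local.}
As in~\cite{FKPS}, run $r$ rounds of deferred acceptance. An item is \emph{active} if no agent holds it and its list is not exhausted. In each round, every active item proposes to its next agent. Each agent holds the item of smallest time among its proposers so far, and rejects the others.

A round has no more rejections than proposals, so the number of active items never increases. There are at most $Kn$ proposals in total. Hence at most $Kn/r\le\eta n$ items are active at the end.

An agent who rejected $o$ holds an earlier item at the end. By induction over time, the held pairs are exactly the outcome of the list instance with the active items deleted. So the number of items held by agents of $S$ is within $\eta n$ of the answer.

The state of an item after a round is determined by the previous states of the item and its neighbors. Its final state can therefore be computed from $\mathcal B(o)$ alone. Let $\varphi(o,Q)\in\{0,1\}$ indicate that $o$ is held by an agent of $S$ after $r$ rounds on the item set $Q$. It remains to estimate, within $2\eta n$,
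\[
\Phi=\sum_{o:\ |\mathcal B(o)|\le h}\varphi(o,\mathcal B(o)).
\]

\medskip\noindent\textbf{Step 3: extrapolation.}
A \emph{candidate} is a pair $(o,Q)$ with $o\in Q$ and $|Q|\le h$, such that every item of $Q$ is within distance $r$ of $o$ in the graph induced on $Q$. Its \emph{interior} consists of the items at distance less than $r$ in that graph. Let $x(o,Q)$ be the number of items outside $Q$ that are adjacent to the interior. Then $x(o,Q)=0$ if and only if $Q=\mathcal B(o)$.

If $x(o,Q)=x$, then every interior item has at most $h+x$ neighbors. The set $Q$ can be grown from $o$ by repeatedly adding a neighbor of an interior item. So each $o$ has at most $P(x)=(h(h+x)+1)^h$ candidates with this value of $x$.

We cannot tell from the sample whether $x(o,Q)=0$, so we approximate this indicator. Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$. It satisfies $|\mathrm{Ch}_\ell|\le1$ on $[-1,1]$, and $\mathrm{Ch}_\ell(u)\ge1+\ell^2(u-1)$ for $u\ge1$. Put $z=(1-\delta/2)^{1/\ell}$ and
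\[
\psi(x)=(1-\delta/2)^x\,\frac{\mathrm{Ch}_\ell(z^{x-1})}{\mathrm{Ch}_\ell(1/z)} .
\]
Since $1/z-1\ge\delta/(2\ell)$, we have
\begin{equation}\label{eq:cheb}
\psi(0)=1,\qquad|\psi(x)|\le\frac2{\ell\delta}(1-\delta/2)^x\quad(x\ge1).
\end{equation}
Expanding the polynomial writes $\psi$ as a linear combination of exponentials with bases $(1-\delta/2)z^j\in[1-\delta,1-\delta/2]$, for $0\le j\le\ell$. Thus $\psi(x)=\sum_j\alpha_j(1-\delta+\delta\sigma_j)^x$ with $\sigma_j\in[0,\frac12]$. Define $g(y)=\sum_j\alpha_j\sigma_j^y$. Then
\[
\E\,g(\mathrm{Bin}(x,\delta))=\psi(x)\qquad\text{and}\qquad|g(y)|\le2^{-y}\sum_j|\alpha_j| .
\]

Let $A$ be the second sample, and let $x_A(o,Q)$ count the items of $A\setminus Q$ adjacent to the interior. The estimator is
\[
\hat\Phi=\sum_{\text{candidates }(o,Q):\ Q\subseteq A}\varphi(o,Q)\,\delta^{-|Q|}\,g\big(x_A(o,Q)\big).
\]
Its expectation is the sum of $\varphi(o,Q)\,\psi(x(o,Q))$ over all candidates. By \eqref{eq:cheb},
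\[
|\E\hat\Phi-\Phi|\le\frac{2n}{\ell\delta}\sum_{x\ge1}P(x)(1-\delta/2)^x .
\]
The series converges and does not depend on $\ell$. Fix $\ell$ so that this bias is at most $\eta n$.

Finally, we check concentration. Adding an item $o'$ to $A$ affects the term of $(o,Q)$ only if $o'\in Q$ or $o'$ is adjacent to the interior. Consider such a term with $x_{A\cup\{o'\}}(o,Q)=y$. It changes by $O(2^{-y})$. Within $A\cup\{o'\}$, item $o'$ is joined to $o$ by a path of length at most $r$ that uses only agents listed by interior items. Each such agent is on at most $h+y$ lists of $A\cup\{o'\}$. So there are at most $(K(h+y)+1)^rP(y)$ affected terms with this value of $y$.

Summing over $y$ shows that $\hat\Phi$ changes by at most a constant. McDiarmid's inequality gives $|\hat\Phi-\E\hat\Phi|\le\eta n$ with probability $1-e^{-\Omega(n)}$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:5}

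\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{(a)} Let $N_1=\{a_1,\dots,a_4\}$ and $N_2=\{b_1,\dots,b_4\}$. Three \emph{common} items are liked by $a_1,a_2,b_1,b_2$. Two \emph{special} items are both liked by $\{a_r,b_3,b_4\}$ or both by $\{b_r,a_3,a_4\}$, where $r\in\{1,2\}$. This gives four instances.

With probability $1/10$, the common items arrive first. The algorithm then treats them identically in all four instances, and it leaves one of $a_1,a_2,b_1,b_2$ unmatched. By symmetry, assume that $a_2$ is left unmatched with conditional probability at least $1/4$.

Take the instance whose special items are liked by $\{a_1,b_3,b_4\}$. There $\E V_1(X)\le2-1/40$. Class~1 takes at most two common items and at most one special item. By non-wastefulness, class~2 receives an item of each kind. Hence $V_1^*(Y_2(X))=2$ always, and the ratio is at most $79/80$.

\medskip\noindent\textbf{(b)} Suppose that such an algorithm exists. Its guarantee also holds on average over any distribution of instances.

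Class~1 has $n$ groups of four agents. Class~2 has $8n$ agents who like every item. Each group has eight items of its own. Independently with probability $1/10$, a group is a \emph{trap}: a uniformly random one of its agents dislikes three of its items. Apart from this, each agent of class~1 likes exactly the items of its group.

Class~2 receives every item that class~1 does not. This includes at least four items from each group, at least one of which is liked by all four of its agents. Hence $V_1^*(Y_2(X))=4n$ always.

Call a group \emph{risky} if its first five items are liked by all four of its agents, and one of these agents is still unmatched after the fifth. Let $\rho$ be the expected number of risky groups. Condition on what the algorithm has seen and done at that moment. The group is a trap with probability at least $\frac1{10}\binom83^{-1}=\frac1{560}$, and the agent who dislikes its last three items is then uniform. So with probability at least $1/2240$, one of its agents is never matched. It follows that $\E V_1(X)\le4n-\rho/2240$. The guarantee for class~1 gives
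\[
\rho\le2240\,(4\cdot10^{-6}n+C).
\]

Now assign independent uniform times to the items and stop the input at time $1/2$. Given its item set, the shortened input is in uniformly random order. The algorithm does not know $m$, so it treats these items as before.

The number $j$ of items that a group has received is distributed as $\mathrm{Bin}(8,\frac12)$. If the group is neither a trap nor risky, class~2 holds at most $\max\{1,j-4\}$ of them. We have $\E\max\{1,j-4\}=1+47/256<1.2$. Traps supply $0.4n$ items in expectation. Thus $\E V_2(X)\le1.6n+8\rho\le1.7n$ for large $n$. Since $4n$ items arrive in expectation, $\E V_2^*(Y_1(X))=\E V_1(X)\ge2.3n$. For large $n$ this contradicts the guarantee for class~2.
\end{proof}

\end{document}
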